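\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.54cm]{geometry}
\usepackage{hyperref}

\newcommand{\rhot}{\tilde\rho}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}{Remark}[section]

\begin{document}
\title{A Short Proof of the Worst-Case Social Benefit Formula\\ for Observable Strategic Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper revisits Naor's observable $M/M/1$ queue when only the range, mean, and mean-absolute deviation of the traffic intensity are known. Wang, Prasad, Hanasusanto, and Hasenbein found the worst-case expected social benefit rate of a joining threshold $n$, provided that the mean intensity is at most one and $R\mu/C\geq n+1$. Here $R$ is the reward, $\mu$ the service rate, and $C$ the waiting cost rate. We give a short proof of their theorem that uses only one-variable calculus. One polynomial identity determines the curvature of the benefit rate, and one pointwise inequality then identifies the unique worst-case distribution. We keep the assumption on the mean, but need only $R\mu/C>(n+1)/2$.
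\end{abstract}

\section{Introduction}\label{sec:intro}

The study of strategic behavior in queues goes back to Naor~\cite{naor}. In his model, customers arrive at an $M/M/1$ queue with service rate $\mu$, see how many others are present, and choose whether to stay. Service is worth $R$, and each unit of time in the system costs $C$. A policy is a threshold $n$, meaning that arrivals join while fewer than $n$ customers are present. Self-interested customers, a social optimizer, and a revenue maximizer generally prefer different thresholds.

Later work lets the arrival rate be uncertain. Liu and Hasenbein~\cite{liu} draw it from a known distribution. Wang, Prasad, Hanasusanto, and Hasenbein~\cite{wang} assume that only its range, mean, and mean-absolute deviation (MAD) are known, and they judge a threshold by its worst expected performance. For a concave benefit function, the worst case is the three-point distribution of Ben-Tal and Hochman~\cite{bental}, which van Eekelen et al.~\cite{mad} apply to the $GI/G/1$ queue. Bounds of this kind depend on the curvature of a queueing formula. For example, the mean-variance bounds for the $M/M/s$ queue in~\cite{second} rest on the convexity of the derivative of the mean waiting time. An earlier curvature result, similar in form to the one needed here, is Harel's theorem~\cite{harel} that the Erlang loss formula is convex in the arrival rate below a critical intensity and concave above it.

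Naor's social benefit rate need not be concave in the traffic intensity. Nevertheless, Wang et al.~\cite[Proposition~3.3 and Theorem~3.4]{wang} obtain its worst-case expectation as a formula with three cases, when the mean intensity is at most one and $R\mu/C\geq n+1$.\footnote{Statement numbers and comparisons refer to the April 2022 arXiv version of~\cite{wang}.} Theirs is the only proof we know. It first establishes concavity on $[0,1]$ by splitting the function in two; for the harder part, the threshold is made a real variable and a sign is traced through five auxiliary functions. Unimodality and the sign pattern of the second derivative come from two applications of Descartes' rule of signs, to polynomials containing the square and the cube of $1+\rho+\dots+\rho^n$. Conic duality~\cite{shapiro} then supplies optimal solutions and complementary slackness, after which candidate supports are eliminated in turn.

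The contributions of this paper are the following.
\begin{enumerate}
\item We replace the three curvature arguments by one identity. If we subtract a tangent line from the benefit rate and clear the denominator, the coefficients of the resulting polynomial form an arithmetic progression, except for the first and the last. A differential operator removes these two. The sign of the second derivative at intensity one then follows by symmetry, and the third derivative at any inflection point is a sum of squares.
\item We verify the worst-case distribution directly, and obtain its uniqueness from the same inequality. No duality theorem, existence theorem, or unimodality result is needed.
\item We weaken the condition $R\mu/C\geq n+1$ to $R\mu/C>(n+1)/2$. For mean intensity at most one, this removes the semidefinite program that~\cite{wang} needs for the largest candidate threshold.
\end{enumerate}

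Two ingredients are borrowed. The extremal distributions and the piecewise affine functions that certify them are those of~\cite[Proposition~3.3 and Figure~1]{wang}. The use of operators $\rho\,\frac{\mathrm d}{\mathrm d\rho}-c$ to remove terms or sign changes from a polynomial is the classical device behind Laguerre's proof of Descartes' rule; see~\cite[Part~V]{polya}. Our proofs do not invoke any result from these sources.

Section~\ref{sec:model} describes the model. Section~\ref{sec:mad} states the results for a social optimizer and, as a by-product, recovers the formula for a revenue maximizer. Appendix~\ref{sec:proofs} contains the proofs of the lemmas and the proposition.

\paragraph{Notation:} We write $\rhot$ for the random traffic intensity and $\rho$ for a value of it. Expectation under $\PP$ is $\EE_\PP$, and $\mathcal P_0([a,b])$ is the set of probability distributions on $[a,b]$. The threshold $n$ is a positive integer, and $S(\rho)\coloneqq 1+\rho+\dots+\rho^n$. An interval $(c,\infty)$ is empty if $c=\infty$.

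\section{Distributionally Robust Queue Model}\label{sec:model}

Fix $R,C,\mu>0$. Under threshold $n$ and traffic intensity $\rho\geq0$, the stationary probability of $k$ customers is $\rho^k/S(\rho)$ for $0\leq k\leq n$. In a state $k\geq1$, rewards accrue at rate $R\mu$ and costs at rate $Ck$. The social benefit rate is therefore
\begin{equation}\label{eq:f}
f_n(\rho)\coloneqq\frac{1}{S(\rho)}\sum_{k=1}^n(R\mu-Ck)\rho^k,
\end{equation}
which is smooth on $[0,\infty)$. For $\rho\neq1$, summing the series gives the form used in~\cite{wang},
\[
f_n(\rho)=R\mu\frac{\rho(1-\rho^n)}{1-\rho^{n+1}}-C\left(\frac{\rho}{1-\rho}-\frac{(n+1)\rho^{n+1}}{1-\rho^{n+1}}\right).
\]
A firm that induces the threshold $n$ by charging the toll $R-Cn/\mu$ earns revenue at rate
\[
r_n(\rho)\coloneqq(R\mu-Cn)\,h_n(\rho),\qquad\text{where}\quad h_n(\rho)\coloneqq\frac1{S(\rho)}\sum_{k=1}^n\rho^k.
\]

The distribution of $\rhot$ is known only to lie in the ambiguity set
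\[
\mathcal P\coloneqq\{\PP\in\mathcal P_0([a,b]):\ \EE_\PP[\rhot]=m,\ \EE_\PP[|\rhot-m|]=d\}.
\]
As in~\cite{wang}, we assume throughout that
\[
0\leq a<m<b<\infty\qquad\text{and}\qquad 0<d<\overline d\coloneqq\frac{2(m-a)(b-m)}{b-a}.
\]
The quantities to be computed are
\[
Z_s(n)\coloneqq\inf_{\PP\in\mathcal P}\EE_\PP[f_n(\rhot)]\qquad\text{and}\qquad Z_r(n)\coloneqq\inf_{\PP\in\mathcal P}\EE_\PP[r_n(\rhot)].
\]

\section{Worst-Case Rates with a MAD Ambiguity Set}\label{sec:mad}

All the extremal distributions belong to a single family. For $x\in(m,b]$, a distribution with masses $p_1,p_2,p_3$ at $a,m,x$ lies in $\mathcal P$ exactly when $p_1(m-a)=p_3(x-m)=d/2$, that is, when
\begin{equation}\label{eq:masses}
p_1=\frac d{2(m-a)},\qquad p_2=1-\frac d{2(m-a)}-\frac d{2(x-m)},\qquad p_3=\frac d{2(x-m)}.
\end{equation}
Here $p_2=1-d/D(x)$, where $D(x)\coloneqq 2(m-a)(x-m)/(x-a)$ increases strictly from $D(m)=0$ to $D(b)=\overline d$. The solution of $D(u)=d$ is
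\begin{equation}\label{eq:u}
u\coloneqq\frac{ad+2m(a-m)}{d+2(a-m)}\in(m,b).
\end{equation}
Thus, for each $x\in[u,b]$, exactly one member of $\mathcal P$ is concentrated on $\{a,m,x\}$. We call it $\PP_x$. Note that $\PP_u$ has no mass at $m$.

\subsection{Social Optimization}

We need just one fact about the social benefit rate. It is concave up to some point beyond $\rho=1$, and convex from there on.

\begin{lem}\label{lem:shape}
If $\frac{R\mu}{C}>\frac{n+1}2$, then there is $\rho_c\in(1,\infty]$ such that $f_n''<0$ on $(0,\rho_c)$ and $f_n''>0$ on $(\rho_c,\infty)$.
\end{lem}

A continuous function that is affine on each side of $m$ has the same expectation under all members of $\mathcal P$. Lemma~\ref{lem:shape} lets us place such a function below $f_n$ so that the two agree on the support of a suitable $\PP_x$. This identifies the worst case.

\begin{prop}\label{prop:extremal}
Let $m\leq1$ and $\frac{R\mu}C>\frac{n+1}2$. If $f_n(b)+f_n'(b)(m-b)<f_n(m)$, then there is exactly one $\rho_t\in(m,b)$ at which the tangent to $f_n$ passes through $(m,f_n(m))$, and we set
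\[
d_0\coloneqq D(\rho_t)=\frac{2(m-a)(\rho_t-m)}{\rho_t-a}.
\]
The unique minimizer of $\EE_\PP[f_n(\rhot)]$ over $\mathcal P$ is $\PP_x$, where
\begin{enumerate}
\item $x=b$ if $f_n(b)+f_n'(b)(m-b)\geq f_n(m)$;
\item $x=\rho_t$ if $f_n(b)+f_n'(b)(m-b)<f_n(m)$ and $d<d_0$;
\item $x=u$ if $f_n(b)+f_n'(b)(m-b)<f_n(m)$ and $d\geq d_0$.
\end{enumerate}
\end{prop}

Taking expectations gives \cite[Theorem~3.4]{wang}, under the weaker condition on $R\mu/C$.

\begin{thm}\label{thm:main}
Let $m\leq1$ and $\frac{R\mu}C>\frac{n+1}2$, and let $\rho_t$ and $d_0$ be as in Proposition~\ref{prop:extremal}.
\begin{enumerate}
\item When $f_n(b)+f_n'(b)(m-b)\geq f_n(m)$,
\[
Z_s(n)=\frac d{2(m-a)}f_n(a)+\left(1-\frac d{2(m-a)}-\frac d{2(b-m)}\right)f_n(m)+\frac d{2(b-m)}f_n(b).
\]
\item When $f_n(b)+f_n'(b)(m-b)<f_n(m)$ and $d<d_0$,
\[
Z_s(n)=\frac d{2(m-a)}f_n(a)+\left(1-\frac d{2(m-a)}-\frac d{2(\rho_t-m)}\right)f_n(m)+\frac d{2(\rho_t-m)}f_n(\rho_t).
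\]
\item When $f_n(b)+f_n'(b)(m-b)<f_n(m)$ and $d\geq d_0$,
\[
Z_s(n)=\frac d{2(m-a)}f_n(a)+\left(1-\frac d{2(m-a)}\right)f_n\!\left(\frac{ad+2m(a-m)}{d+2(a-m)}\right).
\]
\end{enumerate}
\end{thm}

\begin{proof}
By Proposition~\ref{prop:extremal}, $Z_s(n)=\EE_{\PP_x}[f_n(\rhot)]$. Substitute \eqref{eq:masses} and \eqref{eq:u}.
\end{proof}

\begin{rem}
The social optimizer in~\cite{wang} compares the thresholds $1\leq n\leq\lfloor R\mu/C\rfloor$, and solves a semidefinite program for the last of them even when $m\leq1$ \cite[Remark~3.1]{wang}. All these thresholds satisfy $R\mu/C\geq n\geq(n+1)/2$. Both inequalities are equalities only if $n=R\mu/C=1$, in which case $f_1\equiv0$. Hence, for $m\leq1$, Theorem~\ref{thm:main} covers every nontrivial case.
\end{rem}

\begin{rem}
The proofs use $m\leq1$ only to ensure that $m<\rho_c$. Provided that $R\mu/C>(n+1)/2$, Proposition~\ref{prop:extremal} and Theorem~\ref{thm:main} therefore also hold for any mean $m>1$ with $f_n''(m)<0$.
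\end{rem}

\subsection{Revenue Optimization}

This subsection is not needed for Theorem~\ref{thm:main}. It shows that the same calculation gives the revenue results \cite[Lemma~3.7 and Theorem~3.8]{wang} for the thresholds $n\leq R\mu/C$, which are those with a nonnegative toll.

\begin{lem}\label{lem:revenue}
If $n\leq R\mu/C$, then $r_n$ is concave on $[0,\infty)$.
\end{lem}

The worst case is then the distribution of Ben-Tal and Hochman~\cite{bental}, whether or not $m\leq1$.

\begin{thm}\label{thm:revenue}
If $n\leq R\mu/C$, then
\[
Z_r(n)=\frac d{2(m-a)}r_n(a)+\left(1-\frac d{2(m-a)}-\frac d{2(b-m)}\right)r_n(m)+\frac d{2(b-m)}r_n(b).
\]
\end{thm}

\begin{proof}
By Lemma~\ref{lem:revenue}, the piecewise affine interpolant of $r_n$ at $a,m,b$ lies below $r_n$. Its expectation is constant on $\mathcal P$ and equals $\EE_{\PP_b}[r_n(\rhot)]$. Hence $\PP_b$ is a minimizer.
\end{proof}

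\section{Conclusion}

We derived the worst-case social benefit formula of Wang et al.\ from one polynomial identity and one pointwise inequality, assuming $m\leq1$ and $R\mu/C>(n+1)/2$. The identity reflects two features of Naor's model: the stationary distribution is truncated geometric, and the net reward rate is affine in the number of customers while the server is busy. We have not treated the social optimizer's problem for means at or beyond the inflection point, where the semidefinite formulation of~\cite{wang} remains available.

\begin{thebibliography}{9}

\bibitem{bental}
A.~Ben-Tal and E.~Hochman.
More bounds on the expectation of a convex function of a random variable.
\emph{Journal of Applied Probability}, 9(4):803--812, 1972.

\bibitem{harel}
A.~Harel.
Convexity properties of the Erlang loss formula.
\emph{Operations Research}, 38(3):499--505, 1990.

\bibitem{liu}
C.~Liu and J.~J. Hasenbein.
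Naor's model with heterogeneous customers and arrival rate uncertainty.
\emph{Operations Research Letters}, 47(6):594--600, 2019.

\bibitem{naor}
P.~Naor.
The regulation of queue size by levying tolls.
\emph{Econometrica}, 37(1):15--24, 1969.

\bibitem{polya}
G.~P\'olya and G.~Szeg\H{o}.
\emph{Problems and Theorems in Analysis II}.
Springer, 1976.

\bibitem{shapiro}
A.~Shapiro.
On duality theory of conic linear problems.
In \emph{Semi-Infinite Programming: Recent Advances}, pages 135--165. Kluwer, 2001.

\bibitem{mad}
W.~van Eekelen, D.~den Hertog, and J.~S.~H. van Leeuwaarden.
MAD dispersion measure makes extremal queue analysis simple.
\emph{INFORMS Journal on Computing}, 34(3):1681--1692, 2022.

\bibitem{second}
W.~van Eekelen, G.~A. Hanasusanto, J.~J. Hasenbein, and J.~S.~H. van Leeuwaarden.
Second-order bounds for the M/M/$s$ queue with random arrival rate.
arXiv:2310.09995, 2023.

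\bibitem{wang}
Y.~Wang, M.~N. Prasad, G.~A. Hanasusanto, and J.~J. Hasenbein.
Distributionally robust observable strategic queues.
arXiv:2204.03221, April 2022. Journal version in \emph{Stochastic Systems}, doi:10.1287/stsy.2022.0009.

\end{thebibliography}

\appendix
\section{Proofs of Section~\ref{sec:mad}}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
Put $\nu=R\mu/C$ and $f=f_n/C$. If $n=1$, then $f(\rho)=(\nu-1)\rho/(1+\rho)$ with $\nu>1$, and we take $\rho_c=\infty$. Let $n\geq2$.

Fix $t>0$, let $\ell(\rho)=\alpha+\beta\rho$ be the tangent to $f$ at $t$, and define the constant $\kappa=\nu-\ell(1)$. By~\eqref{eq:f},
\[
P(\rho)\coloneqq S(\rho)\bigl(f(\rho)-\ell(\rho)\bigr)=-\alpha+\sum_{k=1}^n(\kappa-k)\rho^k-\beta\rho^{n+1}.
\]
The map $P\mapsto\rho^2P''-n\rho P'$ multiplies $\rho^k$ by $-w_k$, where $w_k\coloneqq k(n+1-k)$. It therefore removes both end terms:
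\begin{equation}\label{eq:key}
Q(\rho)\coloneqq\rho^2P''(\rho)-n\rho P'(\rho)=\sum_{k=1}^nw_k(k-\kappa)\rho^k.
\end{equation}
Since $f-\ell$ and its derivative vanish at $t$, we have $Q(t)=t^2S(t)f''(t)$.

First take $t=1$. Then $\kappa=\nu-f(1)=\frac{\nu}{n+1}+\frac n2>\frac{n+1}2$. The weights $w_1,\dots,w_n$ are positive and satisfy $w_k=w_{n+1-k}$, so \eqref{eq:key} gives
\[
(n+1)f''(1)=Q(1)=\left(\frac{n+1}2-\kappa\right)\sum_{k=1}^nw_k<0.
\]

Next take any $t>0$ with $f''(t)=0$. Then $P'(t)=P''(t)=0$, so $Q(t)=0$ and $Q'(t)=t^2P'''(t)=t^2S(t)f'''(t)$. Now \eqref{eq:key} gives
\[
t^3S(t)f'''(t)=tQ'(t)-\kappa Q(t)=\sum_{k=1}^nw_k(k-\kappa)^2t^k>0,
\]
where the inequality is strict because $n\geq2$. Thus $f''$ passes from negative to positive at each of its positive zeros, and so it has at most one. Let $\rho_c$ be that zero, or $\infty$ if there is none. Since $f''(1)<0$, we have $\rho_c>1$, and the signs are as stated.
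\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:extremal}]
Write $f=f_n$, and note that $m<\rho_c$ by Lemma~\ref{lem:shape}. The function
\[
T(\rho)\coloneqq f(\rho)+f'(\rho)(m-\rho)-f(m)
\]
satisfies $T(m)=0$ and $T'(\rho)=(m-\rho)f''(\rho)$. It increases strictly on $(m,\rho_c)$ and decreases strictly on $(\rho_c,\infty)$. Hence there is $\rho_t\in[\rho_c,\infty]$ with $T>0$ on $(m,\rho_t)$ and $T<0$ on $(\rho_t,\infty)$. If $T(b)<0$, then $\rho_t$ is the only zero of $T$ in $(m,b)$, which proves the first assertion. Since $D$ is strictly increasing and $D(u)=d$, the three cases read
\[
b\leq\rho_t,\qquad u<\rho_t<b,\qquad \rho_t\leq u.
\]
In each case $x\in[u,b]$. We choose a line $\ell$ such that
\begin{equation}\label{eq:line}
\ell(m)\leq f(m),\qquad \ell(x)=f(x),\qquad \ell<f\ \text{ on }(m,b]\setminus\{x\}.
\end{equation}

In cases 1 and 2, $x=\min\{b,\rho_t\}$, and we take the secant of $f$ through $m$ and $x$. The slope $(f(\rho)-f(m))/(\rho-m)$ has derivative $-T(\rho)/(\rho-m)^2$, so $x$ is its unique minimizer on $(m,b]$. This gives \eqref{eq:line}, with $\ell(m)=f(m)$.

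In case 3, $x=u\geq\rho_t\geq\rho_c$, and we take the tangent at $u$. Then $\ell(m)-f(m)=T(u)\leq0$. On $[\rho_c,b]$, strict convexity makes $f-\ell$ positive except at $u$. On $[m,\rho_c]$, the function $f-\ell$ is strictly concave and nonnegative at both ends, so it is positive in the interior. Again \eqref{eq:line} holds.

Let $F$ equal $\ell$ on $[m,b]$ and be affine on $[a,m]$ with $F(a)=f(a)$. On $[a,m]$, the function $f-F$ is strictly concave and nonnegative at both ends. Together with \eqref{eq:line}, this shows that $F\leq f$ on $[a,b]$, with strict inequality outside $\{a,m,x\}$. Also $F=f$ on the support of $\PP_x$, because $\PP_x$ has no mass at $m$ in case 3. Finally, $F$ is a linear combination of $1$, $\rho$, and $|\rho-m|$, so its expectation is constant on $\mathcal P$. Therefore every $\PP\in\mathcal P$ satisfies
\[
\EE_\PP[f(\rhot)]\geq\EE_\PP[F(\rhot)]=\EE_{\PP_x}[F(\rhot)]=\EE_{\PP_x}[f(\rhot)].
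\]
Equality forces $\PP$ to be concentrated on $\{a,m,x\}$, and then $\PP=\PP_x$ by \eqref{eq:masses}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:revenue}]
Let $\ell(\rho)=\alpha+\beta\rho$ be the tangent to $h_n$ at $t>0$, and put $\kappa=1-\ell(1)$. Then $P\coloneqq S\cdot(h_n-\ell)=-\alpha+\kappa\sum_{k=1}^n\rho^k-\beta\rho^{n+1}$, and the operator in \eqref{eq:key} gives
\[
t^2S(t)h_n''(t)=-\kappa\sum_{k=1}^nw_kt^k.
\]
If $\kappa=0$, then $P(t)=P'(t)=0$ forces $\alpha=\beta=0$, contradicting $\ell(1)=1$. So $h_n''$ has no positive zero. At $t=1$ we have $\kappa=1/(n+1)>0$, and hence $h_n''<0$ on $(0,\infty)$. Multiplying by $R\mu-Cn\geq0$ shows that $r_n$ is concave.
\end{proof}

\end{document}
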